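# Optimal Bounded Inputs for the Mixed Fractional Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the experiment design problem for the drift of the mixed fractional Ornstein–Uhlenbeck process with $H>1/2$ when the input is bounded in amplitude. Among all bounded deterministic inputs, a square wave with a uniquely determined period maximizes the Fisher information, up to a term that stays bounded as the horizon $T$ grows. The same holds for stable systems of any order with real poles and no zeros. A two-stage maximum likelihood estimator attains the resulting bound, and no design with $o(T)$ stages does better. The proof rests on a new comparison principle for the spectra of bounded signals.

*Keywords:* mixed fractional Brownian motion, optimal input, amplitude constraint, square wave, asymptotic efficiency

## 1. Introduction

The accuracy with which the drift of an Ornstein–Uhlenbeck process can be estimated depends on the input applied to it. Consider the observation
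$$
dX_t=-\vartheta X_t\,dt+u(t)\,dt+d\xi_t,\qquad t\in[0,T],\quad X_0=0. \tag{1}
$$
Here $\vartheta>0$ is unknown and $u$ is chosen by the experimenter. The noise $\xi=W+B^H$ is the sum of a Brownian motion and an independent fractional Brownian motion with known Hurst index $H$. Without input, the information per unit time tends to $1/(2\vartheta)$, as shown by Chigansky and Kleptsyna [9].

Cai and Zhang [7] studied two kinds of input. A constant input $u=\alpha$ adds $\alpha^2/\vartheta^2$ to this rate when $H<1/2$, and adds nothing when $H>1/2$. The best input of unit energy adds $1/\vartheta^2$ for every $H$. Their design problem descends from that of Ovseevich, Khasminskii and Chow [17] through the fractional versions [3, 4, 6]. In the fractional works the energy is measured after whitening the noise, so the constraint does not bound the signal that is actually applied. In [4], for example, the optimal input is a multiple of $t^{H-1/2}$.

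These results leave a practical question open. If the noise has long memory and the actuator can only deliver $|u|\le\alpha$, then the constant input is useless and an unbounded input is unavailable. Which input should be used?

Write $\mathcal I_T(\vartheta,u)$ for the Fisher information, and put
$$
\mathcal J_T(\vartheta)=\sup\{\mathcal I_T(\vartheta,u):\ u\text{ deterministic and measurable},\ |u|\le\alpha\}.
$$
We want to compute $\mathcal J_T$, and to construct a design and an estimator such that
$$
\sup_{\vartheta\in\mathbb K}\big|\mathcal J_T(\vartheta)\,\mathbf E_\vartheta(\hat\vartheta_T-\vartheta)^2-1\big|\to0 \tag{2}
$$
for every compact $\mathbb K\subset(0,\infty)$.

An energy constraint leads to an eigenvalue problem. An amplitude constraint leads to maximizing a convex quadratic form over a cube, for which the general method of Manchester [14] determines the value only within a factor $2/\pi$. We determine the exact rate and the optimal input. This is done for systems of any order with real poles, of which (1) is the first-order case.

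The closest analytic results that we know concern stripe formation, where a perimeter competes with a nonlocal repulsion. See Giuliani, Lebowitz and Lieb [12], and the recent papers [18, 19]. In our problem both competing terms are nonlocal, and each is a mixture of Gaussian kernels.

We borrow three classical ideas:

- band-limited interpolation of the Gaussian [8], used in the manner of the linear programming bounds of [10];
- the triangle inequality for variograms of bounded processes [16];
- Sturm's principle for the sign changes of solutions of the heat equation [15].

The new step is a monotonicity formula, Theorem 2.4, which compares Gaussian kernels of different widths.

Section 2 states the results and Section 3 proves them. The lemmas are collected in the Appendix.

## 2. Main Results

We assume throughout that $1/2<H<1$. For $H<1/2$ the answer is already contained in [7]. Indeed, a deterministic input bounded by $\alpha$ cannot add more than it does in white noise, namely $\alpha^2/\vartheta^2$, and the constant input adds this much.

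### 2.1. Transformation of the model

Let $k_H(t)=H(2H-1)|t|^{2H-2}$, and define on $L^2[0,T]$ the operator
$$
\Gamma_T\phi(t)=\phi(t)+\int_0^Tk_H(t-s)\phi(s)\,ds .
$$
With $\hat\phi(\omega)=\int e^{-i\omega t}\phi(t)dt$ and $c_H=\Gamma(2H+1)\sin\pi H$, we have
$$
\mathbf E\Big(\int_0^T\phi\,d\xi\Big)^2=\langle\phi,\Gamma_T\phi\rangle=\frac1{2\pi}\int|\hat\phi|^2f\,d\omega,\qquad f(\omega)=1+c_H|\omega|^{1-2H}.
$$
Put $g(\cdot,t)=\Gamma_t^{-1}1$. By [5], the process $M_t=\int_0^tg(s,t)d\xi_s$ is a continuous Gaussian martingale that generates the same filtration and the same Gaussian spaces as $\xi$. For $y\in L^2[0,T]$ define
$$
\Lambda y(t)=\frac{d}{d\langle M\rangle_t}\int_0^tg(s,t)y(s)\,ds,\qquad \|y\|_T^2=\int_0^T(\Lambda y)^2\,d\langle M\rangle .
$$
Computing covariances with $M_t$ shows that $\int_0^T\Gamma_T^{-1}y\,d\xi=\int_0^T\Lambda y\,dM$. Consequently
$$
\|y\|_T^2=\langle y,\Gamma_T^{-1}y\rangle=\sup_{\phi\in L^2[0,T]}\big\{2\langle y,\phi\rangle-\langle\phi,\Gamma_T\phi\rangle\big\}\le\|y\|_{L^2[0,T]}^2. \tag{3}
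$$
We denote the corresponding scalar product by $\langle\cdot,\cdot\rangle_T$.

An *$N$-stage design* consists of deterministic times $0=\tau_0<\dots<\tau_N=T$ and an input with $|u|\le\alpha$ which, on $(\tau_k,\tau_{k+1}]$, is a measurable function of time and of $(X_s)_{s\le\tau_k}$. For such a design set
$$
Q=\Lambda X,\qquad Z_t=\int_0^tg(s,t)\,(dX_s-u(s)ds).
$$
The processes $X$ and $Z$ determine each other causally, and $dZ=-\vartheta Q\,d\langle M\rangle+dM$. By Girsanov's theorem, the likelihood and the Fisher information are
$$
\mathcal L_T(\vartheta)=\exp\Big\{-\vartheta\int_0^TQ\,dZ-\frac{\vartheta^2}2\|X\|_T^2\Big\},\qquad \mathcal I_T(\vartheta,u)=\mathbf E_\vartheta\|X\|_T^2 . \tag{4}
$$

We have $X=X^0+S_\vartheta u$, where $X^0$ solves (1) with $u=0$ and $S_\vartheta u(t)=\int_0^te^{-\vartheta(t-s)}u(s)ds$. For deterministic $u$ this gives
$$
\mathcal I_T(\vartheta,u)=\mathbf E\|X^0\|_T^2+\|S_\vartheta u\|_T^2. \tag{5}
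$$

We use two facts from [9, Section 2.1].

**(F1)** $\mathbf E\exp(-\mu\|X^0\|_T^2/T)\to e^{-\mu/(2\vartheta)}$ for every real $\mu$. In particular, $\mathbf E\|X^0\|_T^2/T\to1/(2\vartheta)$.

**(F2)** $Q_t^0=\Lambda X^0(t)$ is a deterministic linear function of $\zeta_t$, where $\zeta$ solves a two-dimensional linear stochastic differential equation driven by $M$, with $\zeta_0=0$.

### 2.2. The optimal input

Fix $n\ge1$ and $a_1,\dots,a_n>0$, not necessarily distinct, and put $G=S_{a_1}\cdots S_{a_n}$. Let $s_h(t)=\operatorname{sign}\sin(\pi t/h)$ be the square wave of half-period $h$. Define
$$
\Phi(\omega)=\frac1{f(\omega)\prod_{j=1}^n(\omega^2+a_j^2)},\qquad e(h)=\frac8{\pi^2}\sum_{k=1,3,5,\dots}\frac1{k^2}\,\Phi\Big(\frac{k\pi}h\Big).
$$
Let $\Delta_h$ be the even $2h$-periodic function equal to $1-2x/h$ on $[0,h]$. It is the autocorrelation of $s_h$.

**Theorem 2.1.** *The equation $e'(h)=0$ has exactly one solution $h_*\in(0,\infty)$, and $e_*=e(h_*)$ is the maximum of $e$. For all $T>0$,*
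$$
Te_*-C\le\|Gs_{h_*}\|_T^2\le\sup_{|u|\le1}\|Gu\|_T^2\le Te_*, \tag{6}
$$
*where $C$ does not depend on $T$ and is locally bounded in $(a_1,\dots,a_n)$. Moreover, if $|u_T|\le1$ and $\|Gu_T\|_T^2/T\to e_*$, then*
$$
\frac1T\int_0^{T-x}u_T(t)u_T(t+x)\,dt\to\Delta_{h_*}(x)\qquad\text{for every }x\ge0. \tag{7}
$$

*In particular, take $n=1$ and $a_1=\vartheta$. Then $u_{opt}=\alpha s_{h_*(\vartheta)}$ satisfies $\mathcal J_T(\vartheta)-\mathcal I_T(\vartheta,u_{opt})=O(1)$. Uniformly on compacts, $\mathcal J_T(\vartheta)/T$ converges to*
$$
\mathcal I(\vartheta)=\frac1{2\vartheta}+\frac{8\alpha^2}{\pi^2}\max_{h>0}\sum_{k=1,3,5,\dots}\frac{1}{k^2\big(\vartheta^2+(k\pi/h)^2\big)\big(1+c_H(k\pi/h)^{1-2H}\big)}. \tag{8}
$$

Unlike the rate in [7], this rate depends on $H$. The definition of $e$ gives $\frac8{\pi^2}\max\Phi<e_*<\max\Phi$, so neither of the elementary frequency bounds is sharp.

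*Remark.* Higher orders arise when a deterministic system is observed in noise, as in [6]. Suppose that $dY_t=y(t)dt+d\xi_t$, where $y''+by'+\vartheta y=u$ with zero initial data and $b\ge2\sqrt\vartheta$. Then $\partial_\vartheta y=-Gu$ with $n=4$, and the Fisher information is $\mathbf E\|Gu\|_T^2$. The upper bound in (6) holds path by path. In this model the square wave is therefore optimal, up to $O(1)$, among all bounded feedback controls.

### 2.3. Asymptotic efficiency of the MLE

We return to (1). Since the optimal period depends on $\vartheta$, we use two stages, as in [17]. For any horizon $t$, let $\hat\vartheta_t$ maximize $\mathcal L_t$ over $[0,t]$.

1. Apply $u=0$ on $[0,\sqrt T]$, and round $\hat\vartheta_{\sqrt T}$ to a nearest point $\tilde\vartheta$ of the grid $\{j/T: j\in\mathbb N,\ 1\le j\le T^2\}$.
2. Apply $u=\alpha s_{h_*(\tilde\vartheta)}$ on $(\sqrt T,T]$.

**Theorem 2.2.** *Under this design,*
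$$
\sqrt T(\hat\vartheta_T-\vartheta)\xrightarrow{d}\mathcal N\big(0,\mathcal I(\vartheta)^{-1}\big),
$$
*with convergence of all moments, uniformly on compact subsets of $(0,\infty)$. In particular, (2) holds.*

Updating the input much more often brings no improvement.

**Theorem 2.3.** *For any family of $N_T$-stage designs with $N_T=o(T)$, any estimators $\overline\vartheta_T$ and any $\vartheta_0>0$,*
$$
\lim_{\delta\downarrow0}\liminf_{T\to\infty}\sup_{|\vartheta-\vartheta_0|\le\delta}T\,\mathbf E_\vartheta(\overline\vartheta_T-\vartheta)^2\ge\frac1{\mathcal I(\vartheta_0)} .
$$

*Remark.* Continuous feedback in (1) can correlate the input with $X^0$, and Theorem 2.3 does not cover it. By (6) and the triangle inequality, its information rate is at most $(\alpha\sqrt{e_*}+(2\vartheta)^{-1/2})^2$. This agrees with (8) to leading order as $\alpha\to\infty$.

### 2.4. A comparison principle for bounded signals

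Call a finite symmetric nonnegative measure $\sigma$ on $\mathbb R$ *admissible* if the function $\gamma_\sigma(x)=1-\int\cos(\omega x)\,\sigma(d\omega)$ satisfies
$$
\gamma_\sigma(x+y)\le\gamma_\sigma(x)+\gamma_\sigma(y),\qquad x,y\ge0. \tag{9}
$$
If $U$ is a stationary process with $|U|\le1$ and $\mathbf EU_0U_x=\int\cos(\omega x)\,d\sigma$, then $\sigma$ is admissible. This follows from the inequality $1-ac\le(1-ab)+(1-bc)$ for $a,b,c\in[-1,1]$.

For example, a uniformly shifted square wave has the spectral measure
$$
\sigma_h=\sum_{k\in2\mathbb Z+1}\frac4{\pi^2k^2}\,\delta_{k\pi/h},\qquad \gamma_{\sigma_h}=1-\Delta_h,
$$
and $e(h)=\int\Phi\,d\sigma_h$. Put
$$
\Theta_\sigma(t)=\int e^{-t\omega^2}\sigma(d\omega),\qquad\Theta_h=\Theta_{\sigma_h}.
$$
Then
$$
\partial_h\Theta_h(t)=h^{-1}\ell(t/h^2),\qquad \ell(t)=16t\sum_{k=1,3,5,\dots}e^{-k^2\pi^2t}. \tag{10}
$$
The function $\ell$ is positive and bounded on $(0,\infty)$.

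**Theorem 2.4.** *For every $h>0$ and every admissible $\sigma\ne\sigma_h$, the function*
$$
D(t)=\frac{\Theta_\sigma(t)-\Theta_h(t)}{\partial_h\Theta_h(t)}
$$
*is strictly increasing on $(0,\infty)$.*

The principle also gives a sharp inequality of Kolmogorov type. Let $\|\cdot\|_2$ denote the root mean square over a period, take derivatives in the sense of Weyl, and put $A_r^2=\frac8{\pi^2}\sum_{j=1,3,5,\dots}j^{-2r-2}$.

**Corollary 2.5.** *For all real $0<k<r$ and every real $2\pi$-periodic function $y$ with $y^{(r)}$ bounded,*
$$
\|y^{(k)}\|_2\le \frac{A_{r-k}}{A_r^{1-k/r}}\,\|y\|_2^{1-k/r}\,\|y^{(r)}\|_\infty^{k/r}.
$$
*Equality holds when $y$ has mean zero and $y^{(r)}=s_\pi$.*

The integer cases with $r\le3$ are due to Babenko, Kofanov and Pichugov [2]. To our knowledge, the integer cases with $k>r/2$ go back to their paper [1].

## 3. Proofs of Main Results

Theorem 2.4 is proved in Section 3.4, independently of the other theorems. Constants $C$ may change from line to line.

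### 3.1. Proof of Theorem 2.1

*Step 1: $\Phi$ is a mixture of Gaussians with one change of sign.* Put $z=\omega^2$. Then
$$
1-\frac1f=\frac{c_H}{c_H+z^{H-1/2}} .
$$
The right side is a completely monotone function composed with a Bernstein function, so it is completely monotone in $z$. It equals $1$ at zero and vanishes at infinity. By Bernstein's theorem it is the Laplace transform of a probability measure $\nu$ on $(0,\infty)$. Hence
$$
\Phi(\omega)=\int_0^\infty e^{-t\omega^2}m_n(t)\,dt,
$$
where
$$
m_1(t)=e^{-a_1t}\Big(1-\int_{(0,t]}e^{a_1v}\nu(dv)\Big),\qquad m_j(t)=e^{-a_jt}\int_0^te^{a_jv}m_{j-1}(v)\,dv .
$$
Each $m_j$ is a convolution of $\delta_0-\nu$ with integrable functions. It is therefore integrable with integral zero. Its Laplace transform is nonzero, so it does not vanish almost everywhere.

The function $e^{a_1t}m_1(t)$ is nonincreasing, so $m_1$ is first nonnegative and then nonpositive. If $m_{j-1}$ has this property, then $e^{a_jt}m_j(t)$ starts at zero, increases and then decreases. Thus $m_j$ has the property too. We conclude that for some $t_0\in(0,\infty)$,
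$$
m_n\ge0\ \text{ on }(0,t_0),\qquad m_n\le0\ \text{ on }(t_0,\infty).
$$

*Step 2: the stationary problem.* The function $\Phi$ is continuous, vanishes at $0$ and at infinity, and is positive elsewhere. Hence $e>0$, and $e(h)\to0$ both as $h\to0$ and as $h\to\infty$. By (10) we may differentiate $e(h)=\int\Theta_hm_n\,dt$ under the integral sign. So $e$ has a critical point.

Let $h$ be any critical point, so that $\int\partial_h\Theta_h\,m_n\,dt=0$. For every admissible $\sigma\neq\sigma_h$, Theorem 2.4 gives
$$
\int\Phi\,d\sigma-e(h)=\int_0^\infty\big(D(t)-D(t_0)\big)\,\partial_h\Theta_h(t)\,m_n(t)\,dt<0. \tag{11}
$$
Taking $\sigma=\sigma_{h'}$ shows that every critical point is a strict global maximum of $e$. There is therefore only one, $h_*$.

The strict inequalities $e(h_*)>e(h_*\pm\varepsilon)$ persist under small changes of the $a_j$, and they force a critical point in $(h_*-\varepsilon,h_*+\varepsilon)$. Hence $h_*$ and $e_*$ depend continuously on the $a_j$.

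*Step 3: finite horizon.* Let $|u|\le1$ on $[0,T]$, and extend $u$ by zero. Concatenate copies of $u|_{[0,T]}$ along the whole line, multiply them by independent random signs, and shift the result by an independent uniform variable on $[0,T]$. This gives a stationary process $U$ with $|U|\le1$ and
$$
\mathbf EU_0U_x=\frac1T\int u(t)u(t+x)\,dt.
$$
Its spectral measure $\sigma^u(d\omega)=|\hat u(\omega)|^2d\omega/(2\pi T)$ is therefore admissible.

Regard $Gu$ as an element of $L^2(\mathbb R)$. Apply Parseval's identity in (3) and maximize the integrand pointwise. Together with (11), this gives
$$
\|Gu\|_T^2\le\frac1{2\pi}\int\frac{|\widehat{Gu}|^2}f\,d\omega=T\int\Phi\,d\sigma^u\le Te_*. \tag{12}
$$
The lower bound in (6) is Lemma 4.4. The assertions about $\mathcal J_T$ follow from (5), (6) and Lemma 4.5.

*Step 4: proof of (7).* By (12), $\int\Phi\,d\sigma^{u_T}\to e_*$. The measures $\sigma^{u_T}$ have mass at most one. Let $\sigma$ be a vague limit point. Since $\Phi$ vanishes at infinity, $\int\Phi\,d\sigma=e_*$.

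Convolving $U$ with a Gaussian density preserves the bound $|U|\le1$. Hence $e^{-\varepsilon\omega^2}\sigma^{u_T}$ is admissible for every $\varepsilon>0$. Passing to the limit in (9), first in $T$ and then in $\varepsilon$, shows that $\sigma$ is admissible.

By (11), $\sigma=\sigma_{h_*}$. This measure has mass one, so $\sigma^{u_T}\to\sigma_{h_*}$ weakly, and (7) follows. $\square$

### 3.2. Proof of Theorem 2.2

It suffices to argue along an arbitrary sequence $T\to\infty$ with true parameters $\vartheta_T\to\vartheta>0$.

Put $V_t=\int_0^tQ\,dM$, so that $\langle V\rangle_t=\|X\|_t^2$. By (4), $\hat\vartheta_t$ is the projection of $\vartheta_T-V_t/\langle V\rangle_t$ onto $[0,t]$.

At $t=\sqrt T$, Lemma 4.5 gives $\langle V\rangle_t/t\to1/(2\vartheta)$ in probability and $\mathbf EV_t^2=O(t)$. Hence $\tilde\vartheta\to\vartheta$ and $h_*(\tilde\vartheta)\to h_*(\vartheta)$ in probability.

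By (3), switching off a bounded input on $[0,\sqrt T]$ changes $\|S_{\vartheta_T}u\|_T$ by $O(T^{1/4})$. Lemma 4.4, the bound (12) and the continuity of $e$ therefore give
$$
\|S_{\vartheta_T}u\|_T^2/T\to\alpha^2e_*(\vartheta)\quad\text{in probability}.
$$

The design selects one of at most $T^2$ deterministic inputs. Apply (20) to each of them with $\lambda=T^{1/4}$. Outside an event $B_T$ of probability at most $2T^2e^{-\sqrt T/C}$, we obtain
$$
\|X\|_T=\big(\mathbf E\|X^0\|_T^2+\|S_{\vartheta_T}u\|_T^2\big)^{1/2}+O(T^{1/4}). \tag{13}
$$
Thus $\langle V\rangle_T/T\to\mathcal I(\vartheta)$ in probability. The central limit theorem for continuous martingales [13, Theorem 1.19] gives $V_T/\sqrt T\to\mathcal N(0,\mathcal I(\vartheta))$ in distribution, and the stated limit follows.

It remains to bound the moments. Outside $B_T$, (13) gives $\langle V\rangle_T\ge T/C$ for large $T$. Therefore
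$$
\sqrt T\,|\hat\vartheta_T-\vartheta_T|\le C|V_T|/\sqrt T+T^{3/2}\mathbf 1_{B_T}.
$$
By the Burkholder–Davis–Gundy inequality, (12) and Lemma 4.5,
$$
\mathbf E|V_T|^p\le C_p\,\mathbf E\|X\|_T^p=O(T^{p/2})\qquad\text{for every }p>0.
$$
All moments of the normalized error are thus bounded, and so they converge. Combining this with (8) gives (2). $\square$

### 3.3. Proof of Theorem 2.3

Write $u=\sum_ku_k$, where $u_k=u\mathbf 1_{(\tau_k,\tau_{k+1}]}$. Since (12) holds path by path,
$$
\mathcal I_T(\vartheta,u)\le\mathbf E\|X^0\|_T^2+\alpha^2Te_*(\vartheta)+2\sum_k\mathbf E\langle X^0,S_\vartheta u_k\rangle_T .
$$
The function $\Lambda S_\vartheta u_k$ vanishes on $[0,\tau_k]$ and is $\mathcal F^\xi_{\tau_k}$-measurable. Hence
$$
\mathbf E\langle X^0,S_\vartheta u_k\rangle_T=\mathbf E\int_0^TY_k\,\Lambda S_\vartheta u_k\,d\langle M\rangle,\qquad Y_k(t)=\mathbf 1_{\{t>\tau_k\}}\mathbf E(Q^0_t\mid\mathcal F^\xi_{\tau_k}).
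$$
By (F2), $Y_k$ is a linear function of $\zeta_{\tau_k}$. It is thus a centered Gaussian vector in a subspace of $L^2(d\langle M\rangle)$ of dimension at most two.

By (19), the covariance operator of $Q^0$ has norm at most $C$. Restricting to $(\tau_k,T]$ and taking a conditional expectation cannot increase this norm. It follows that $\mathbf E\int Y_k^2\,d\langle M\rangle\le2C$.

By (3) we also have $\|S_\vartheta u_k\|_T\le\alpha\vartheta^{-1}\sqrt{\tau_{k+1}-\tau_k}$. The Cauchy–Schwarz inequality now bounds the sum over $k$ by $C\sqrt{N_TT}=o(T)$. Therefore
$$
\mathcal I_T(\vartheta,u)\le T\,\mathcal I(\vartheta)+o(T)\quad\text{uniformly on compacts}.
$$

The likelihood (4) is smooth in $\vartheta$, and its score $-\int_0^T Q\,dM$ is centered. We may thus apply the van Trees inequality [11] with the prior density $\delta^{-1}\cos^2(\pi(\vartheta-\vartheta_0)/2\delta)$ on $|\vartheta-\vartheta_0|\le\delta$. It gives
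$$
\sup_{|\vartheta-\vartheta_0|\le\delta}\mathbf E_\vartheta(\overline\vartheta_T-\vartheta)^2\ge\Big(\sup_{|\vartheta-\vartheta_0|\le\delta}\mathcal I_T(\vartheta,u)+\frac{\pi^2}{\delta^2}\Big)^{-1}.
$$
The theorem follows because $\mathcal I$ is continuous. $\square$

### 3.4. Proof of Theorem 2.4

Admissibility is preserved by dilations, so by (10) we may take $h=1$. Put
$$
\rho(x)=1-\frac1{x^2}\int_0^x\gamma_\sigma(y)\,dy,\qquad 0<x\le1 .
$$
Integrating $\gamma_\sigma(x)\le\gamma_\sigma(y)+\gamma_\sigma(x-y)$ over $y\in[0,x]$ gives $x\gamma_\sigma(x)\le2\int_0^x\gamma_\sigma$. This says that $\rho$ is nondecreasing. Note also that $x^2\rho(x)$ is bounded.

With the functions $q$, $p$ and $R$ defined in the Appendix, Lemma 4.1 gives
$$
\Theta_\sigma(t)-\Theta_1(t)=\frac12\int_0^1x^2q(t,x)\rho(x)\,dx+\int\cos^2\frac\omega2\,R(t,\omega)\,\sigma(d\omega) \tag{14}
$$
and
$$
\ell(t)=\frac12\int_0^1x^2q(t,x)\,dx. \tag{15}
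$$

Fix $t_0>0$, and put
$$
\mu=\ell'(t_0)/\ell(t_0),\qquad w=\mu q-\partial_tq.
$$
By (15), $\int_0^1x^2w(t_0,x)dx=0$. By Lemma 4.3 there is $x_0\in(0,1)$ such that $w(t_0,\cdot)$ is nonnegative on $[0,x_0]$ and nonpositive on $[x_0,1]$. Applying $\partial_t-\mu$ to (14), we obtain
$$
\begin{aligned}
\ell(t_0)D'(t_0)={}&\frac12\int_0^1x^2w(t_0,x)\big(\rho(x_0)-\rho(x)\big)\,dx\\
&+\int\cos^2\frac\omega2\,\Big(\int_0^{t_0}(p'-\mu p)(t_0-v)\,e^{-v\omega^2}dv\Big)\,\sigma(d\omega).
\end{aligned}
$$
The first integrand is nonnegative because $\rho$ is nondecreasing. The inner integral in the second term is strictly positive by Lemma 4.2. Hence $D'(t_0)\ge0$.

Suppose that $D'(t_0)=0$, so that both terms vanish. The function $w(t_0,\cdot)$ is real analytic and not identically zero, so the first term forces $\rho$ to be constant. Thus $\gamma_\sigma(x)=\lambda x$ on $[0,1]$ for some $\lambda$. The second term forces $\sigma$ to be carried by the odd multiples of $\pi$. Therefore
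$$
1-\gamma_\sigma(x+1)=-\big(1-\gamma_\sigma(x)\big)\qquad\text{for all }x.
$$
It follows that $\lambda=2$ and $1-\gamma_\sigma=\Delta_1$. This means $\sigma=\sigma_1$, which was excluded. $\square$

### 3.5. Proof of Corollary 2.5

We may assume that $y$ has mean zero and that $\|y^{(r)}\|_\infty=1$. Let $\sigma$ be the spectral measure of a uniform shift of $y^{(r)}$. It is admissible, and for $0\le j<r$,
$$
\|y^{(j)}\|_2^2=\int|\omega|^{-2(r-j)}d\sigma=\frac1{\Gamma(r-j)}\int_0^\infty t^{r-j-1}\Theta_\sigma(t)\,dt .
$$
Choose $h$ so that $\|y\|_2=(h/\pi)^rA_r$. Then $\int t^{r-1}(\Theta_\sigma-\Theta_h)\,dt=0$.

If $\sigma=\sigma_h$, the claimed inequality is an equality. Otherwise, by Theorem 2.4, $\Theta_\sigma-\Theta_h$ changes sign exactly once, from negative to positive, at some $t_0$. Hence
$$
\int_0^\infty t^{r-k-1}(\Theta_\sigma-\Theta_h)\,dt=\int_0^\infty(t^{-k}-t_0^{-k})\,t^{r-1}(\Theta_\sigma-\Theta_h)\,dt<0 .
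$$
This gives $\|y^{(k)}\|_2<(h/\pi)^{r-k}A_{r-k}$. Substituting the value of $h$ completes the proof. $\square$

## 4. Appendix

Let $K_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$. For $t>0$ and $0\le x\le1$, define
$$
\kappa(t,x)=\sum_{j\in\mathbb Z}(-1)^j(j+1)K_t(x+j),\qquad q=-4\,\partial_x\kappa,\qquad p(t)=q(t,1),
$$
$$
R(t,\omega)=\int_0^tp(t-v)\,e^{-v\omega^2}dv .
$$
Both $\kappa$ and $q$ solve the heat equation. Since $K_t$ is even, we have $\kappa(t,1)=0$ and
$$
p(t)=-q(t,0)=8\sum_{j\ge1}(-1)^jjK_t'(j). \tag{16}
$$
In particular, $p$ and all its derivatives vanish as $t\downarrow0$.

**Lemma 4.1.** *The function $p$ is a log-concave probability density. Identity (14) holds for every admissible $\sigma$, and (15) holds.*

*Proof.* We take Laplace transforms in $t$ at the point $s^2$, with $s>0$. The transform of $K_t(x)$ is $e^{-s|x|}/(2s)$, and
$$
\sum_{j\ge1}(-1)^{j-1}je^{-sj}=\frac1{4\cosh^2(s/2)}.
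$$
With $y=1-x$ we have $\kappa=\sum_{j\ge1}(-1)^{j-1}j\,[K_t(j-y)-K_t(j+y)]$. Termwise integration shows that the transforms of $\kappa(\cdot,x)$ and of $p$ are, respectively,
$$
\frac{\sinh s(1-x)}{4s\cosh^2(s/2)}\qquad\text{and}\qquad\frac1{\cosh^2(s/2)}=\prod_{k=1,3,5,\dots}\Big(1+\frac{s^2}{k^2\pi^2}\Big)^{-2}.
$$
Thus $p$ is the density of a convergent sum of independent exponential variables. Log-concavity is preserved by convolution and by weak limits, so $p$ is log-concave.

Next,
$$
2\int_0^1\frac{\sinh s(1-x)}{4s\cosh^2(s/2)}\cos\omega x\,dx=\frac1{s^2+\omega^2}\Big(1-\frac{\cos^2(\omega/2)}{\cosh^2(s/2)}\Big).
$$
Inverting the transform gives
$$
e^{-t\omega^2}=2\int_0^1\kappa(t,x)\cos\omega x\,dx+\cos^2\frac\omega2\,R(t,\omega). \tag{17}
$$
Up to scaling, the first term on the right is the extremal minorant of the Gaussian from [8].

Integrate (17) against $\sigma-\sigma_1$. The factor $\cos^2(\omega/2)$ vanishes on the support of $\sigma_1$, and $\gamma_{\sigma_1}(x)=2x$ on $[0,1]$. Hence
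$$
\Theta_\sigma-\Theta_1=2\int_0^1\kappa\,(2x-\gamma_\sigma)\,dx+\int\cos^2\frac\omega2\,R\,d\sigma .
$$
Now $2x-\gamma_\sigma=(x^2\rho)'$, the function $x^2\rho$ vanishes at $0$, and $\kappa$ vanishes at $1$. Integration by parts gives (14).

Finally, apply (14) to $\sigma_h$ with $h>1$, for which $\rho=1-1/h$. For odd $k$ we have $|\cos(k\pi/2h)|\le|k|\pi(h-1)/2$, and $R(t,\omega)\le\omega^{-2}\max_{[0,t]}p$. So the last term of (14) is $O((h-1)^2)$. Dividing by $h-1$ and letting $h\downarrow1$ gives (15). $\square$

**Lemma 4.2.** *Let $t_0>0$ and $\mu=\ell'(t_0)/\ell(t_0)$. Then $p'(t)-\mu p(t)>0$ for $0<t\le t_0$.*

*Proof.* By Poisson summation,
$$
F(t):=\sum_{j\in\mathbb Z}(-1)^je^{-j^2/(4t)}=4\sqrt{\pi t}\sum_{k=1,3,5,\dots}e^{-k^2\pi^2t}>0.
$$
From (10) and (16) we get $\ell=4\sqrt{t/\pi}\,F$ and $p=-4\sqrt{t/\pi}\,F'$. Hence
$$
p/\ell=-(\log F)'. \tag{18}
$$
We claim that $(\log F)''<0$ on $(0,\infty)$.

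For $t\le1/16$, put $y_j=j^2/(4t)\ge4$ for $j\ge1$. Then
$$
t^2F''(t)=2\sum_{j\ge1}(-1)^jy_j(y_j-2)e^{-y_j}.
$$
The function $y(y-2)e^{-y}$ is positive and decreasing on $[4,\infty)$, so this alternating sum is negative. Thus $F''<0$, which implies $(\log F)''<0$.

For $t\ge1/16$, put $z_k=(k^2-1)\pi^2t$. The second series for $F$ gives
$$
t^2(\log F)''=-\frac12+t^2\Big(\log\Big(1+\sum_{k=3,5,\dots}e^{-z_k}\Big)\Big)''\le-\frac12+\sum_{k=3,5,\dots}z_k^2e^{-z_k}.
$$
Since $z^2e^{-z}$ decreases on $[2,\infty)$, the last sum is largest at $t=1/16$. There $z_3=\pi^2/2$, the first term is below $0.18$, and the remaining terms add up to less than $0.01$. The claim follows.

Since $(\log F)'(0+)=0$, (18) shows that $p/\ell$ is positive and has a positive derivative. Thus $p>0$ and $p'/p>\ell'/\ell$. By the log-concavity of $p$, for $t\le t_0$ we obtain
$$
\frac{p'(t)}{p(t)}\ge\frac{p'(t_0)}{p(t_0)}>\mu.\qquad\square
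$$

**Lemma 4.3.** *With $t_0$ and $\mu$ as above, let $w=\mu q-\partial_tq$. Then $w(t_0,0)>0>w(t_0,1)$. Moreover, for some $x_0\in(0,1)$, the function $w(t_0,\cdot)$ is nonnegative on $[0,x_0]$ and nonpositive on $[x_0,1]$.*

*Proof.* The function $w$ solves the heat equation. By (16) and Lemma 4.2,
$$
w(t,0)=p'(t)-\mu p(t)=-w(t,1)>0,\qquad0<t\le t_0.
$$

We first show that $w(t,\cdot)$ has exactly one zero when $t$ is small. Put $\delta^2=6t+4\mu t^2$ and $P(y)=y(\delta^2-y^2)$. Termwise differentiation gives
$$
\begin{aligned}
v(x):=\frac{2t^3w(t,x)}{K_t(x)}&=\sum_{j\in\mathbb Z}(-1)^j(j+1)P(x+j)\,e^{-j(j+2x)/(4t)}\\
&=P(x)+P(2-x)e^{-(1-x)/t}+O(e^{-1/(5t)}).
\end{aligned}
$$
The remainder estimate holds in $C^1[0,1]$. The middle term is negative on $[0,1]$, and it is $O(e^{-1/(5t)})$ in $C^1[0,1/2]$. Since $\delta^2\sim6t$, for small $t$ we find that:

- $v$ increases on $[0,\delta/2]$, where $P'\ge\delta^2/4$, and $v(0)>0$;
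- $v>0$ on $[\delta/2,3\delta/4]$, where $P\ge\delta^3/5$;
- $v$ decreases strictly on $[3\delta/4,1/2]$, where $P'\le-\delta^2/2$;
- $v<0$ on $[1/2,1]$, where $P\le-1/10$.

So $v$ has exactly one zero.

Fix such a small time $\varepsilon<t_0$, and consider the rectangle $[\varepsilon,t_0]\times[0,1]$. A single point divides its parabolic boundary into two arcs. We have $w>0$ on the arc containing the side $x=0$, and $w<0$ on the arc containing the side $x=1$. By the maximum principle, every connected component of $\{w>0\}$ or of $\{w<0\}$ in the rectangle meets the parabolic boundary.

Suppose that $w(t_0,x_1)<0<w(t_0,x_2)$ for some $x_1<x_2$. Then a path in $\{w<0\}$ joins $(t_0,x_1)$ to the negative arc, and a path in $\{w>0\}$ joins $(t_0,x_2)$ to the positive arc. The endpoints of these paths alternate along the boundary of the rectangle, so the paths intersect. This is impossible. We may therefore take $x_0=\sup\{x:w(t_0,x)>0\}$. $\square$

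**Lemma 4.4.** *For all $T>0$ we have $\|Gs_h\|_T^2\ge Te(h)-C$, where $C$ is independent of $T$ and locally bounded in $(h,a_1,\dots,a_n)$.*

*Proof.* Let $\bar y(t)=\sum_{k\in2\mathbb Z+1}b_ke^{ik\pi t/h}$ be the periodic response of the system to $s_h$. Then $b_k=O(k^{-2})$, and $Gs_h-\bar y$ decays exponentially on $[0,\infty)$. Put
$$
\psi(t)=\sum_{k\in2\mathbb Z+1}\frac{b_k}{f(k\pi/h)}e^{ik\pi t/h},\qquad\phi=\psi\mathbf 1_{[0,T]}.
$$
Both $\psi$ and its primitive are bounded, and the mean of $\bar y\psi$ over a period is $e(h)$. Hence
$$
\langle Gs_h,\phi\rangle=Te(h)+O(1).
$$

The integrals $\int_{-A}^Bk_H(v)e^{i\omega v}dv$ are uniformly bounded for $A,B\ge0$ and $|\omega|\ge\pi/h$. They tend to $f(\omega)-1$ as $A,B\to\infty$. It follows that $\psi+k_H*\psi=\bar y$, where the convolution is a boundedly convergent improper integral. Therefore
$$
\langle\phi,\Gamma_T\phi\rangle=\int_0^T\psi\bar y\,dt-\lim_{A\to\infty}\int_0^T\!\!\int_0^Ak_H(t+s)\big[\psi(t)\psi(-s)+\psi(T-t)\psi(T+s)\big]ds\,dt .
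$$

For $v>0$, write $k_H(v)=c\int_0^\infty e^{-\lambda v}\lambda^{1-2H}d\lambda$. For each $\lambda$ the integrals in $t$ and in $s$ then factor. Each factor is bounded by $C\min(1,1/\lambda)$, because $\psi$ and its primitive are bounded. So the double integral is at most
$$
C\int_0^\infty\lambda^{1-2H}\min(1,\lambda^{-2})\,d\lambda<\infty
$$
in absolute value. Thus $\langle\phi,\Gamma_T\phi\rangle=Te(h)+O(1)$, and using $\phi$ in (3) proves the bound. All the constants are locally uniform in the parameters. $\square$

**Lemma 4.5.** *Let $\mathbb K\subset(0,\infty)$ be compact. Then $\mathbf E\|X^0\|_T^2/T\to1/(2\vartheta)$ uniformly on $\mathbb K$. There is a constant $C$ such that, for all $\vartheta\in\mathbb K$, all $T,\lambda>0$ and all deterministic $y\in L^2[0,T]$,*
$$
\mathbf E\langle X^0,y\rangle_T^2\le C\|y\|_T^2 \tag{19}
$$
*and*
$$
\mathbf P\Big(\Big|\|X^0+y\|_T-\big(\mathbf E\|X^0\|_T^2+\|y\|_T^2\big)^{1/2}\Big|>\lambda+\sqrt C\Big)\le2e^{-\lambda^2/(2C)}. \tag{20}
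$$

*Proof.* Extend $\xi$ to the whole line, and write $X^0_t=\bar X_t-e^{-\vartheta t}\bar X_0$, where $\bar X$ is the stationary solution. Its spectral density is $f(\omega)/(2\pi(\omega^2+\vartheta^2))$, so $\mathbf E\bar X_0^2$ is bounded on $\mathbb K$.

Let $\phi=\Gamma_T^{-1}y$. Then $\langle X^0,y\rangle_T=\int_0^T\phi X^0dt$ and $\|\phi\|_{L^2}^2\le\langle\phi,\Gamma_T\phi\rangle=\|y\|_T^2$. Hence
$$
\mathbf E\Big(\int_0^T\phi\bar X\,dt\Big)^2\le\frac{\|y\|_T^2}{\vartheta^2},\qquad\Big(\int_0^T\phi(t)e^{-\vartheta t}dt\Big)^2\le\frac{\|y\|_T^2}{2\vartheta},
$$
and (19) follows.

By (19), $\|X^0+y\|_T$ is a $\sqrt C$-Lipschitz function of a standard Gaussian sequence. The Gaussian concentration inequality bounds its deviations from its mean. The Gaussian Poincaré inequality bounds its variance by $C$, so its mean is within $\sqrt C$ of its root mean square. These two facts give (20).

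Finally, solutions driven by the same noise satisfy
$$
X^0(\vartheta)-X^0(\vartheta')=(\vartheta'-\vartheta)S_\vartheta X^0(\vartheta'),
$$
and $\mathbf E\|X^0(\vartheta')\|_{L^2[0,T]}^2\le CT$. By (3), the functions $\vartheta\mapsto(\mathbf E\|X^0\|_T^2/T)^{1/2}$ are Lipschitz on $\mathbb K$ with a constant independent of $T$. The pointwise convergence in (F1) is therefore uniform. $\square$
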